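# Sampled Fictitious Play for Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampled Fictitious Play (SFP) treats the variables of a discrete optimization problem as players with a common payoff, each of whom best responds to actions sampled from the past play of the others. Its general convergence theory yields Nash equilibria, which are only local optima, and guarantees of global optimality have relied on dynamic programming structure. We show that no structure is needed. We give an SFP variant with finite memory and uniformly random mistakes whose empirical frequencies converge almost surely to the global optimum of every finite problem with a unique optimum. Problems with ties are solved to any prescribed accuracy with high probability. The players store actions but never objective values, and their memory is polynomial in the number of variables and the inverse optimality gap. The essential change is that they sample from both the newest and the oldest entries of their histories, on many time scales. With exact best responses, the procedure selects the potential maximizer in almost every weighted potential game. With no mistakes, it maximizes supermodular functions in pseudo-polynomial time.

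## 1 Introduction

In this paper, we show that a suitable form of Sampled Fictitious Play (SFP) [12] converges to the global optimum of the general discrete problem

$$\max\ u(y^1,\ldots,y^n)\quad\text{s.t.}\quad (y^1,\ldots,y^n)\in Y=Y^1\times\cdots\times Y^n. \tag{1}$$

The sets $Y^i$ are finite, and $u$ is available only through simulation. The form (1) covers model-free dynamic programs with known state and action sets. It also covers control problems to which the principle of optimality does not apply, such as those with aggregated states or decentralized information.

Fictitious Play (FP) [3] attacks (1) by making each variable a player with payoff $u$. Each player repeatedly best responds to the past play of the others, and the empirical frequencies approach the set of Nash equilibria [14]. SFP replaces exact expectations by samples and keeps this property [12, 18]. A Nash equilibrium, however, can be far from optimal.

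Epelman, Ghate and Smith [8] asked whether an SFP variant can be proved to find optimal solutions for an important class of problems. They succeeded for finite-horizon dynamic programs by taking the states as players and giving them finite memory and occasional mistakes. Their proof is a backward induction, and they left problems without dynamic programming structure for future research.

Other learning rules do reach global optima of (1), but they use more than best responses. Safe experimentation [13] remembers the best objective value seen so far. Log-linear learning [2] makes mistakes with probabilities calibrated to payoff losses, on a scale shared by all players. A best response, in contrast, reveals only which of one player's actions is best against a belief. When mistakes are uniformly random, the usual processes select an equilibrium according to the shapes of the basins of attraction [7, 22], and the selected equilibrium need not be optimal.

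We prove that best responses and uniform mistakes are nevertheless enough.

1. For every problem (1) with a unique optimum, our SFP variant converges to that optimum (Theorem 4.1). Its memory is fixed and polynomially bounded, and its sample size grows logarithmically with the iteration count. A small random perturbation removes the uniqueness assumption (Corollary 4.7).
2. With exact best responses, the potential maximizer is the unique stochastically stable outcome in almost every weighted potential game (Corollary 4.6). Log-linear learning does not have this property [1].
3. When $u$ is supermodular, the same procedure needs no mistakes and only polynomially many simulations (Theorem 5.1).

The key idea is to regard a first-in-first-out history as a circle, on which the newest entry is adjacent to the oldest. Players sample from short arcs through the point where the two ends meet. Different solutions can then occupy different parts of the circle, and best responses move the boundaries between them. For an arbitrary objective, one must rule out boundaries that get stuck in a complicated mixture of actions. We show that this cannot happen next to the optimum if an arc of length $w$ is chosen with probability proportional to $1/w^2$.

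Section 2 fixes notation, and Section 3 describes the algorithm. Section 4 proves convergence, and Section 5 gives finite-time results. Section 6 compares the approach with earlier work and states its limitations.

## 2 Problem Formulation

We consider (1) with $n\ge2$, $|Y^i|\le A$ and $u:Y\to[0,1]$. On input $y$, an oracle returns a random number in $[0,1]$ with mean $u(y)$, independently of all other calls. Exact evaluation is a special case. We write $y^{-i}$ for the actions of all players other than $i$.

Except in Corollary 4.7, we assume that there is a unique optimum $y_*$, and that we know a number $\Delta\in(0,1]$ with $u(y)\le u(y_*)-\Delta$ for all $y\ne y_*$. An action of player $i$ is *wrong* if it differs from $y_*^i$. The *loss* $\rho(y)=u(y_*)-u(y)$ lies in $[0,1]$ and satisfies

$$\frac{\Delta}{n}\sum_{i=1}^n\mathbf 1[y^i\ne y^i_*]\ \le\ \Delta\,\mathbf 1[y\ne y_*]\ \le\ \rho(y)\ \le\ \sum_{i=1}^n\mathbf 1[y^i\ne y^i_*]. \tag{2}$$

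## 3 Algorithm Description

Each player remembers the last $L$ actions that it played. In every iteration the players move in turn. Each one computes a best response, replaces it by a uniformly random action with a small probability, and stores the result in place of its oldest entry. It remains to say how beliefs are formed from the histories.

### 3.1 Preliminaries: uniform use of the history

The obvious rule is to best respond to the product of the other players' empirical frequencies over their whole histories. It fails however long the memory is, even with exact expectations. Failures of this kind are familiar in evolutionary game theory, and we include an example for comparison.

**Proposition 3.1.** *Let $Y=\{0,1\}^4$ and, up to scaling,*
$$u(y)=5y^1y^2y^3y^4-(y^1+y^2+y^3+y^4),$$
*so that $y_*=(1,1,1,1)$. Under the rule just described, with any even $L$ and mistake probability $\alpha$, the stationary probability of the all-zero history tends to one as $\alpha\to0$.*

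*Proof.* We use Ellison's radius–coradius theorem [7]. Suppose that a state can be reached from every state with at most $s$ mistakes. Suppose also that, after any $s$ or fewer mistakes starting from that state, the mistake-free process surely returns to it and stays there. The theorem says that its stationary probability then tends to one.

A player strictly prefers 0 when the product of the other three frequencies of action 1 is below $1/5$. Start from the all-zero history and allow at most $7L/4$ mistakes. Every such product stays at most $(7/12)^3<1/5$, so all best responses remain 0.

Now start anywhere, and let player 1 play 0 for $3L/2$ iterations, by mistake if necessary. In the last $L/2$ of these iterations everyone else plays 0 as well. All frequencies are then at most $1/2$, so all further best responses are 0. The theorem applies with $s=3L/2$. □

Best responses to a single sampled profile cannot work either, whichever entries are sampled. Consider two $2\times2$ problems with zeros off the diagonal, one with diagonal $(1,1/2)$ and the other with diagonal $(1/2,1)$. Their best responses to pure actions agree, but their optima differ.

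### 3.2 The circular procedure

**The history.** Arrange $L$ *slots* on a circle, indexed by the integers modulo $L$. The history is an array $h=(h^i_t)$, where $h^i_t\in Y^i$ is the entry of player $i$ in slot $t$. Iteration $k$ overwrites slot $k \bmod L$, which implements the first-in-first-out rule.

An *arc* is a set of consecutive slots. A short arc through the current slot thus contains some of the newest entries and some of the oldest. A slot is *optimal* if it holds $y_*$, and the history is *optimal* if every slot is.

**The sampling distribution.** Fix an integer $R>28n/\Delta$ and put

$$a=(nR)^3,\qquad b=Ra,\qquad \tau_0=n^{-4}R^{-6},\qquad \pi_w=\frac{C}{w^2}\quad(a<w\le b). \tag{3}$$

Here $C$ makes $\pi$ a probability distribution, and $\pi_w=0$ for all other $w$. Comparison with an integral gives $a\le C\le 2a$. We always take $L\ge2b$.

The remaining inputs are a threshold $\tau\in\{0,\tau_0\}$, sample sizes $m_k$ and mistake probabilities $\alpha_k$.

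**Circular Sampled Fictitious Play**

1. *Initialize.* Fill the history arbitrarily and set $k\leftarrow1$.
2. Set $t\leftarrow k\bmod L$. For $i=1,\ldots,n$ in turn, perform the following *update*.
   - (a) *Sampling.* Do the following $m_k$ times independently. Draw a length $w$ from $\pi$, and draw uniformly one of the $w$ arcs of that length containing $t$. For each $j\ne i$, draw a slot $t_j$ uniformly and independently from this arc. Record the profile $(h^j_{t_j})_{j\ne i}$.
   - (b) *Best response.* For each $x\in Y^i$, call the oracle on $x$ together with each recorded profile, and let $\hat U(x)$ be the average. Let $\hat x$ maximize $\hat U$. If $\hat U(\hat x)\le\hat U(h^i_t)+\tau$, set $\hat x\leftarrow h^i_t$.
   - (c) *Mistake.* With probability $\alpha_k$, replace $\hat x$ by a uniformly random element of $Y^i$.
   - (d) *History update.* Play $\hat x$ and set $h^i_t\leftarrow\hat x$.
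3. Set $k\leftarrow k+1$ and return to Step 2.

Nothing but the history is carried from one update to the next. Given the history, the mean of $\hat U(x)$ is

$$U^i_t(x)=\sum_w\frac{\pi_w}{w^n}\sum_{\substack{W\ni t\\|W|=w}}\ \sum_{(t_j)_{j\ne i}\in W^{n-1}}u\big(x,(h^j_{t_j})_{j\ne i}\big), \tag{4}$$

where $W$ ranges over arcs.

We analyze two versions together. Each comes with a number $g\in(0,\tau_0]$.

- In the *threshold version*, $\tau=\tau_0$ and $g=\tau_0/2$.
- In the *exact version*, $\tau=0$, so players choose exact best responses to their samples. Here we assume that $U^i_t(x)\ne U^i_t(x')$ for all histories, all $i,t$ and all $x\ne x'$. We let $g$ be the minimum of $\tau_0$ and all the numbers $|U^i_t(x)-U^i_t(x')|$.

Expression (4) involves only the entries within distance $b-1$ of $t$. Hence $g$ does not depend on $L$. For each $R$, the assumption of the exact version excludes only the objectives in a finite union of hyperplanes, so it holds for almost every $u$.

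Finally, let $\lambda$ be the least integer with $(1+g)^{\lambda-1}>L/g$, and put

$$\ell=2\lambda b+1,\qquad q=n\ell,\qquad E=L\big(\lfloor L/g\rfloor+1\big). \tag{5}$$

Our requirement on the memory is

$$L\ge 2n^2\ell^2/\Delta. \tag{6}$$

Since $\ell=O\big((b/g)\log(L/g)\big)$, this holds for all large $L$. In the threshold version with the smallest admissible $R$, it holds for an $L$ polynomial in $n$ and $1/\Delta$.

## 4 Convergence Results

Our main result is the following.

**Theorem 4.1.** *Run either version of Circular SFP from any history, with $L$ satisfying (6) and*
$$\alpha_k=k^{-1/q},\qquad m_k=\big\lceil 2g^{-2}\ln(2A/\alpha_k)\big\rceil .$$
*Then:*

*(i) With probability one, there is an iteration after which $y^i_*$ always fills more than half of the history of every player $i$.*

*(ii) With probability one, the fraction of the first $k$ iterations in which $y_*$ is played tends to one.*

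*(iii) The probability that the entire history is optimal after iteration $k$ tends to one.*

The proof shows that a stretch of $O(\log L)$ optimal slots takes over the whole circle, whatever the other slots contain. In the other direction, destroying every such stretch in the optimal history takes at least a constant times $L/\log L$ faulty updates. The mistake probabilities are chosen so that the first event occurs infinitely often and the second only finitely often.

Call an update of $h^i_t$ *regular* if it has two properties:

- the action written has $U^i_t$-value within $2\tau_0$ of the maximum;
- if this action differs from the old entry, its $U^i_t$-value exceeds that of the old entry by at least $g$.

Any other update is an *error*. An update that changes the entry is a *switch*.

**Lemma 4.2.** *Given the past, an update in iteration $k$ is an error with probability at most $\alpha_k+2A\exp(-m_kg^2/2)$.*

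*Proof.* By Hoeffding's inequality, outside an event of the stated probability there is no mistake and $|\hat U(x)-U^i_t(x)|<g/2$ for all $x$. In the threshold version, a switch then gains more than $\tau_0-g=g$, and the action written is within $\tau_0+g$ of the maximum. In the exact version, $\hat U$ and $U^i_t$ rank the actions identically, so the maximizer of $U^i_t$ is written. □

We next construct a potential function for the history. For an arc $W$ of length $w$, let

$$\rho_W=\frac1{w^n}\sum_{(t_1,\ldots,t_n)\in W^n}\rho(h^1_{t_1},\ldots,h^n_{t_n}).$$

For a family $\mathcal W$ of arcs with lengths in $(a,b]$, let $\Phi_{\mathcal W}=\sum_{W\in\mathcal W}\pi_{|W|}\,\rho_W$. We write $\Phi$ when $\mathcal W$ consists of all such arcs.

**Lemma 4.3.** *We have $0\le\Phi\le L$, and each player has at most $\Phi/\Delta$ wrong entries. Changing $h^i_t$ from $x$ to $x'$ changes $\Phi_{\mathcal W}$ by at most 1. It leaves $\Phi_{\mathcal W}$ unchanged if no arc of $\mathcal W$ contains $t$. It lowers $\Phi_{\mathcal W}$ by exactly $U^i_t(x')-U^i_t(x)$ if $\mathcal W$ includes every arc through $t$ with length in $(a,b]$.*

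*Proof.* There are $L$ arcs of each length, and $0\le\rho_W\le1$. By (2), $\rho_W$ is at least $\Delta/w$ times the number of wrong entries of player $i$ in $W$. Each slot lies in $w$ arcs of length $w$, which proves the first sentence.

The entry $h^i_t$ enters $\rho_W$ only through the tuples with $t_i=t$. If $t\in W$, these form a fraction $1/w$ of all tuples. Summing over arcs and comparing with (4) gives the rest. □

In particular, a regular switch lowers $\Phi$ by at least $g$, and an error raises it by at most 1. Regular updates preserve the optimal history, where $\Phi=0$.

Call a history *settled* if $U^i_t(h^i_t)\ge U^i_t(x)-2\tau_0$ for all $i$, $t$ and $x$. Any pure Nash equilibrium, repeated in every slot, gives a settled history. The next lemma is the heart of the argument. It says that in a settled history nothing can coexist with a stretch of the optimum.

**Lemma 4.4.** *A settled history with $2b+1$ consecutive optimal slots is optimal.*

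*Proof.* We compare every entry with the entry in the preceding slot, and add the resulting inequalities with slowly decreasing weights.

*Step 1: a lower bound.* Number the slots so that $-b,\ldots,b$ are optimal. Cut the circle open to obtain the slots $0,\ldots,L-1$, and extend the history to all of $\mathbb Z$ with optimal slots. Define $U^i_t$ on $\mathbb Z$ by (4), with intervals in place of arcs.

If $h^i_{t-1}\ne h^i_t$, then $b+1\le t\le L-b$. For these $t$ the intervals in (4) lie within $0,\ldots,L-1$, so $U^i_t$ is the same as on the circle.

Put $\kappa=1/(nRb)=R\tau_0$ and $\theta=1-\kappa$, and define the finite sums

$$B=\sum_{i,t}\theta^t\,\mathbf 1[h^i_t\ne y^i_*],\qquad S=\sum_{i,t}\theta^t\big[U^i_t(h^i_t)-U^i_t(h^i_{t-1})\big].$$

We must show that $B=0$. A bracket in $S$ vanishes unless $h^i_{t-1}\ne h^i_t$. In that case it is at least $-2\tau_0$, and one of the two entries is wrong. Therefore

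$$S\ge-4\tau_0B. \tag{7}$$

*Step 2: summation by parts.* For $\mathbf t=(t_1,\ldots,t_n)\in\mathbb Z^n$, write
$$h_{\mathbf t}=(h^1_{t_1},\ldots,h^n_{t_n}),\qquad D(\mathbf t)=\max\mathbf t-\min\mathbf t .$$
Exactly $(w-D(\mathbf t))^+$ intervals of length $w$ contain all coordinates of $\mathbf t$. Define

$$J_w(D)=\frac{(w-D)^+}{w^n},\qquad J(D)=\sum_w\pi_wJ_w(D),\qquad c_w=\frac{\pi_w}{w^n}.$$

The *mass* of a function $G$ of $D$ is the sum of $G(D(\mathbf t))$ over all $\mathbf t$ with one prescribed coordinate $t_i=t$. It does not depend on $i$ or $t$. Each $J_w$ has mass 1, and hence so does $J$.

By (4), $u(y_*)-U^i_t(x)$ is the sum of $J(D(\mathbf t))\,\rho(x,h^{-i}_{\mathbf t})$ over the tuples with $t_i=t$. Substitute this into $S$, and shift the $i$th coordinate in the terms containing $h^i_{t-1}$. With $\mathbf e_i$ the $i$th unit vector, we get

$$S=\sum_{\mathbf t}\rho(h_{\mathbf t})\,\Gamma(\mathbf t),\qquad 
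\Gamma(\mathbf t)=\sum_i\Big[\theta^{t_i+1}J\big(D(\mathbf t+\mathbf e_i)\big)-\theta^{t_i}J\big(D(\mathbf t)\big)\Big]. \tag{8}$$

Only finitely many terms are nonzero, so the rearrangement is valid.

*Step 3: a bound on $\Gamma$.* Write $D=D(\mathbf t)$ and $s=\min\mathbf t$. If $D>b$, then $\Gamma(\mathbf t)=0$. Suppose that $D\le b$, and write

$$\Gamma(\mathbf t)=\sum_i\theta^{t_i+1}\big[J(D(\mathbf t+\mathbf e_i))-J(D)\big]-\kappa J(D)\sum_i\theta^{t_i}.$$

For $D\ge1$, let $K(D)=J(D-1)-J(D)=\sum_{w\ge D}c_w$. Raising a largest coordinate increases $D$ by one. Raising a coordinate decreases $D$ only if it is the unique smallest one, and then by exactly one. So for $D\ge1$ the first sum is at most

$$\theta^{s+1}\big[K(D)-\theta^DK(D+1)\big]\le\theta^s\big[c_D+\kappa DK(D+1)\big].$$

For $D=0$ the first sum is nonpositive, so the bound on the right holds in that case too. Also $\sum_i\theta^{t_i}\ge n\theta^s(1-\kappa b)$. Hence

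$$\Gamma(\mathbf t)\le\theta^s\big[c_D+\kappa f(D)+n\kappa^2bJ(D)\big],\qquad f(D)=DK(D+1)-nJ(D). \tag{9}$$

We now use the form of $\pi$. We have $f(b)=0$, and for $1\le D\le b$,
$$f(D)-f(D-1)=(n+1)K(D)-Dc_D .$$
For $a<D\le b$ we have $Dc_D=CD^{-n-1}$, and comparison with an integral gives
$$(n+1)K(D)\ge C\big(D^{-n-1}-b^{-n-1}\big).$$
For $1\le D\le a$ we have $c_D=0$ and $K(D)=K(a+1)$. In both cases,

$$f(D)-f(D-1)\ge-Cb^{-n-1}+C(a+1)^{-n-1}\,\mathbf 1[D\le a].$$

Summing these increments from $D+1$ to $b$ yields

$$f(D)\le\frac Cb\,J_b(D)-\frac{Ca^n}{(a+1)^{n+1}}\,J_a(D)\le\frac2R\,J_b(D)-\frac12\,J_a(D).$$

The last step uses $a\le C\le2a$ and $(a/(a+1))^{n+1}\ge1/2$. Since $\kappa/R=n\kappa^2b=\tau_0$, inequality (9) now gives, for every $\mathbf t$,

$$\Gamma(\mathbf t)\le\theta^s\Big[P(D)-\frac\kappa2J_a(D)\Big],\qquad P(D)=c_D+2\tau_0J_b(D)+\tau_0J(D). \tag{10}$$

*Step 4: an upper bound.* At most $n(n-1)(w+1)^{n-2}$ tuples with one prescribed coordinate have $D=w$. Indeed, such a tuple is determined by the index of a smallest coordinate, the index of a largest one, and the offsets of the others from the smallest. The function $D\mapsto c_D$ therefore has mass at most

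$$\sum_w\pi_w\,\frac{n^2(w+1)^{n-2}}{w^n}\le\frac{2n^2}{a^2}=2\tau_0 .$$

Thus $P$ is nonnegative, vanishes for $D>b$, and has mass at most $5\tau_0$.

For $D\le b$ and every $i$ we have $\theta^{t_i}\le\theta^s\le2\theta^{t_i}$, because $\theta^b\ge1-\kappa b\ge1/2$. Insert (10) into (8), which is allowed since $\rho\ge0$. Apply the upper bound in (2) to the terms with $P$, and the leftmost bound in (2) to the terms with $J_a$. This gives

$$S\le10\tau_0B-\frac{\kappa\Delta}{2n}B=\Big(10-\frac{R\Delta}{2n}\Big)\tau_0B .$$

Since $R\Delta/(2n)>14$, this is compatible with (7) only if $B=0$. □

An optimal stretch might be worn away from its ends before the history settles. The next lemma shows that such damage penetrates only to logarithmic depth.

**Lemma 4.5.** *Suppose that $L\ge\ell$ and the history has $\ell$ consecutive optimal slots. If the next $E$ iterations contain no error, then the history is optimal after them.*

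*Proof.* Number the optimal slots $-\lambda b,\ldots,\lambda b$. For $1\le j\le\lambda$, let $N_j$ be the number of switches in the slots $-jb,\ldots,jb$ during the $E$ iterations. By Lemma 4.3, there are at most $L/g$ switches on the whole circle.

Fix $j<\lambda$, and let $\mathcal W$ consist of the arcs with lengths in $(a,b]$ that meet $\{-jb,\ldots,jb\}$. These arcs lie within $\{-(j+1)b,\ldots,(j+1)b\}$, so $\Phi_{\mathcal W}$ is initially zero. Each of the $N_j$ inner switches lowers $\Phi_{\mathcal W}$ by at least $g$. Each of the further $N_{j+1}-N_j$ switches raises it by at most 1, and no other switch affects it. Since $\Phi_{\mathcal W}$ remains nonnegative,

$$N_{j+1}\ge(1+g)N_j .$$

It follows that $N_1\le(L/g)(1+g)^{-(\lambda-1)}<1$. So the slots $-b,\ldots,b$ remain optimal throughout.

The $E$ iterations make more than $L/g$ complete turns of the circle, so one turn contains no switch. During that turn the history is constant and every entry receives a regular update. The history is therefore settled. By Lemma 4.4 it is optimal, and regular updates keep it so. □

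*Proof of Theorem 4.1.* Let epoch $r\ge0$ consist of iterations $rE+1,\ldots,(r+1)E$. Call it *clean* if it contains no error. By Lemma 4.2, an update in iteration $k$ is an error with conditional probability at most $2\alpha_k$.

If $\Phi\le q$, then at most $nq/\Delta$ slots are not optimal, by Lemma 4.3. By (6), the circle contains more than $nq/\Delta$ disjoint arcs of length $\ell$, so one of them consists of optimal slots. Lemma 4.5 gives:

$$\text{a clean epoch that starts with }\Phi\le q\text{ ends with the optimal history.} \tag{11}$$

Let $F_r$ be the event that epochs $r,\ldots,r+q$ together contain more than $q$ errors. Then

$$\Pr[F_r]\le\binom{(q+1)nE}{q+1}(2\alpha_{rE+1})^{q+1}=O\big(r^{-1-1/q}\big).$$

By the Borel–Cantelli lemma, almost surely only finitely many $F_r$ occur.

Let $G_r$ be the event that the last $q=n\ell$ updates of epoch $2r$ are mistakes that write optimal actions, and that epoch $2r+1$ is clean. Put $k=(2r+1)E$. Given everything before epoch $2r$, the probability of $G_r$ is at least

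$$(\alpha_k/A)^q\,(1-2nE\alpha_k).$$

For large $r$ this exceeds a positive constant times $1/r$. By Lévy's conditional Borel–Cantelli lemma, almost surely infinitely many $G_r$ occur. By Lemma 4.5, each of them produces the optimal history.

Almost surely, then, some epoch $r_0$ starts with the optimal history, and no $F_r$ with $r\ge r_0$ occurs. Epochs $r_0,\ldots,r_0+q$ contain at most $q$ errors. Hence $\Phi\le q$ throughout them, and one of them is clean. By (11), that epoch restores the optimal history, and the argument can be repeated from its end.

So $\Phi\le q$ at all times from epoch $r_0$ on. Each player then has at most $q/\Delta<L/2$ wrong entries, which proves (i).

If $r>r_0$ and epochs $r-1$ and $r$ are both clean, then by (11) the history is optimal throughout epoch $r$. The conditional probability that epoch $r$ is not clean is at most $2nE\alpha_{rE+1}$, which tends to zero. As $r_0$ is almost surely finite, this proves (iii). By the strong law for bounded martingale differences, the fraction of epochs that are not clean tends to zero almost surely. This proves (ii). □

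The same argument identifies the stochastically stable outcome in the sense of [22]. Recall that a game with payoffs $u_1,\ldots,u_n$ has *weighted potential* $u$ if there are weights $\omega_i>0$ such that, for all $i,x,x',y^{-i}$,
$$u_i(x,y^{-i})-u_i(x',y^{-i})=\omega_i\big[u(x,y^{-i})-u(x',y^{-i})\big].$$

**Corollary 4.6.** *Assume (6). Use a constant mistake probability $\alpha$ and a constant sample size $m\ge2g^{-2}\ln(2A/\alpha)$. The histories at the ends of the epochs form a Markov chain, and its stationary probability of the optimal history is $1-O(\alpha)$ as $\alpha\to0$.*

*For the exact version with exact evaluations, this statement and Theorem 4.1 also hold in every game with weighted potential $u$, when each player uses only its own payoff.*

*Proof.* Mistakes make every transition possible, so the stationary probability is the reciprocal of the mean return time. The event $G_0$ shows that, from any history, the mean time to reach the optimal history is $O(\alpha^{-q})$ epochs.

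From the optimal history, the return time is 1 unless the first epoch has an error, which has probability $O(\alpha)$. By (11), it is at most $q+1$ unless $F_0$ occurs, which has probability $O(\alpha^{q+1})$. The mean return time is therefore $1+O(\alpha)$.

For the last claim, note that a player evaluates all its actions against the same sample. Its sample averages under $u_i$ and under $u$ thus rank the actions identically, and the two processes coincide. □

We can also dispense with uniqueness and with knowledge of $\Delta$, by the isolation argument of [16].

**Corollary 4.7.** *Let $u:Y\to[0,1]$ be arbitrary, and let $\epsilon,\delta\in(0,1)$. Let each player draw, once, an independent bonus $\xi^i(x)$ uniform on $[0,\epsilon/n]$ for each of its actions. Put*
$$v(y)=\tfrac12\Big[u(y)+\sum_i\xi^i(y^i)\Big],\qquad \Delta=\frac{\delta\epsilon}{2n^2A}.$$
*With probability at least $1-\delta$, the function $v$ has a unique maximizer with gap at least $\Delta$. The threshold version applied to $v$ then converges, as in Theorem 4.1, to a solution within $\epsilon$ of optimal for $u$. Its parameters depend only on $n$, $A$, $\epsilon$ and $\delta$.*

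*Proof.* The total bonus lies in $[0,\epsilon]$, so every maximizer of $v$ is $\epsilon$-optimal for $u$.

Suppose that the two best profiles differ in $2v$ by less than $2\Delta$. Then for some $i$ and $x$, the maximum of $2v$ subject to $y^i=x$ exceeds its maximum subject to $y^i\ne x$ by an amount in $[0,2\Delta)$. Given the other bonuses, this confines $\xi^i(x)$ to an interval of length $2\Delta$, which has probability at most $2\Delta n/\epsilon$. A union bound over the at most $nA$ pairs $(i,x)$ completes the proof. □

The bonuses can be kept private, since those of the other players cancel from each player's comparisons.

## 5 Finite-Time Results

Theorem 4.1 waits for independent mistakes to write the optimum $\ell$ times in a row. We give two ways to avoid that wait. Both use the threshold version.

### 5.1 Supermodular problems

Let each $Y^i$ be of the form $\{0,1,\ldots,A_i-1\}$. The function $u$ is *supermodular* if $u(x',y^{-i})-u(x,y^{-i})$ is nondecreasing in $y^{-i}$ whenever $x'>x$. Minimum cut and maximum closure problems have this form, as does the example in Proposition 3.1. For these problems it suffices to start with the two extreme profiles in the history.

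**Theorem 5.1.** *Let $u$ be supermodular, $R\ge\max\{A,120n/\Delta\}$ and $L\ge2\ell$. Suppose the initial history has $\ell$ consecutive slots holding the smallest profile and $\ell$ consecutive slots holding the largest. Run the threshold version without mistakes, with sample size*
$$m=\lceil2g^{-2}\ln(2AnE/\delta)\rceil .$$
*With probability at least $1-\delta$, the history is optimal after $E$ iterations. For the smallest admissible $R$ and $L$, the numbers of oracle calls and of arithmetic operations are polynomial in $n$, $A$, $1/\Delta$ and $\log(1/\delta)$.*

*Proof.* By Lemma 4.2, with probability at least $1-\delta$ all $nE$ updates are regular. Assume that they are. Define

$$u_-(y)=\tfrac12\Big[u(y)+5\tau_0\sum_i(A-y^i)\Big],\qquad u_+(y)=\tfrac12\Big[u(y)+5\tau_0\sum_iy^i\Big].$$

Since $5\tau_0nA\le\Delta/2$, both functions take values in $[0,1]$ and have unique maximizer $y_*$ with gap at least $\Delta/4$. Moreover $R>28n/(\Delta/4)$. Thus Lemmas 4.3–4.5, which do not use (6), apply to both.

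Consider an auxiliary run for $u_-$ with threshold $\tau_0$, no mistakes, and exact expectations in place of sample averages. Start it from the entrywise minimum of the initial history and $y_*$. All its updates are regular for $u_-$. It starts with $\ell$ consecutive optimal slots, namely those that held the largest profile. By Lemma 4.5, it ends with the optimal history.

We claim that the auxiliary history never exceeds the actual one in any entry. Suppose this holds before some update, at which the actual run writes $x$ and the auxiliary run writes $x'>x$.

By regularity, the expected $u$-advantage of $x'$ over $x$ in the actual history is at most $2\tau_0$. Sample the same slots in both histories. Supermodularity then shows that this advantage is also at most $2\tau_0$ in the auxiliary history. The expected $u_-$-advantage there is at most
$$\tfrac12(2\tau_0-5\tau_0)<-\tau_0 .$$
But the auxiliary run always writes an action within $\tau_0$ of the best. This contradiction proves the claim.

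Every final entry of player $i$ in the actual run is therefore at least $y^i_*$. The symmetric argument, with $u_+$ and the entrywise maximum, shows that it is at most $y^i_*$. The run makes at most $nEmA$ oracle calls, and the polynomial bounds follow from (3) and (5). □

The bonuses of Corollary 4.7 preserve supermodularity. Hence Circular SFP finds an $\epsilon$-optimal solution of any supermodular problem, with probability at least $1-2\delta$, in time polynomial in $n$, $A$, $1/\epsilon$ and $1/\delta$. For an objective with values in $\{0,\ldots,M\}$, rescaling and taking $\epsilon<1/M$ gives an exact optimum in pseudo-polynomial time.

### 5.2 General problems

For general $u$, no method can succeed with constant probability using $o(|Y|)$ oracle calls, because $u$ may be the indicator of an unknown profile. Circular SFP comes within a polynomial factor of this bound if its mistakes persist.

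Define a *cycle* as follows. Each player draws one uniformly random action and plays it for $\ell$ iterations. Then $E$ iterations are run without mistakes.

**Proposition 5.2.** *Assume (6). Let $N=\lceil|Y|\ln(2/\delta)\rceil$ and $m=\lceil2g^{-2}\ln(4AnEN/\delta)\rceil$. From any initial history, the history is optimal after $N$ cycles with probability at least $1-\delta$.*

*Proof.* With probability at least $1-\delta/2$, some cycle draws $y_*$. By Lemma 4.2, with probability at least $1-\delta/2$, all updates in the mistake-free parts are regular. Suppose both events occur.

By Lemma 4.5, the cycle that draws $y_*$ ends with the optimal history. In each later cycle, the first $\ell$ iterations raise $\Phi$ from zero to at most $q$. The remaining iterations restore the optimal history by (11). □

## 6 Discussion and Conclusions

We have shown that finite memory and uniform mistakes, two features that Epelman, Ghate and Smith [8] used for dynamic programs, can lead SFP to the global optimum of any problem (1). The original variables serve as players, and no value estimates are retained. What matters is how the history is sampled.

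Visiting an optimum is easy, since random search does so eventually. The difficulty is to make best response play stay at the optimum while abandoning every other equilibrium. Safe experimentation [13] and log-linear learning [2] achieve this through stored payoffs and payoff-dependent mistakes, respectively. Kiatsupaibul et al. [11] give a Monte Carlo variant of FP that finds an optimal pure equilibrium with probability one, working with an auxiliary game on a tree of partial solutions. We know of no earlier process based on best responses to past play and uniform mistakes that selects the optimum in arbitrary games of identical interests.

Several ingredients have precedents. If each slot is read as a location, our process is a model of local interaction on a circle. Ellison [6] and Morris [15] showed that risk-dominant actions spread in such models. Oyama and Takahashi [17] proved contagion results for maximizers of monotone potentials in supermodular games, and theirs is the closest precedent for Theorem 5.1. Coding theory has a related phenomenon for coupled monotone recursions, which Yedla et al. [21] prove by shifting a fixed point and comparing potentials. These results rely on monotonicity. Lemmas 4.4 and 4.5 assume none, and the mixture of arc lengths is what allows us to do without it.

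The variation in Lemma 4.4 is a discrete, weighted form of Derrick's scaling argument against localized solutions [5]. The recursion in Lemma 4.5 is the hole-filling device of elliptic regularity theory [20]. The use of a potential to limit the damage from a few errors parallels Ui's robustness theorem [19]. Symmetric weights on past states have been studied for threshold automata with memory [4]. Finally, Hofbauer and Sorger [10] showed that players with perfect foresight select potential maximizers. In our procedure, the oldest entries of the history act as a forecast of what is about to be played.

The results are theoretical. The polynomials in our bounds have high degree, and we report no numerical experiments. Supermodular maximization with exact evaluations has long been known to be polynomial [9], so the point of Theorem 5.1 is that a general-purpose learning rule accomplishes it. Our proof also uses the fact that players move in turn. It remains open whether simultaneous moves can be allowed, how short the memory can be made, and which other problem classes the procedure solves in polynomial time.
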